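# THE COST OF A CONSISTENT BOOTSTRAP IN ESTIMATING AN ENDPOINT

Claude

*Autonomous unpublished manuscript*

*We ask how accurate an estimator of an endpoint can be if the ordinary bootstrap, or random subsampling, is to estimate the distribution of its error consistently. For the family of uniform distributions on $(0,\theta)$, no estimator with error $O_P(n^{-1})$ has this property, while any slower rate is possible. For almost sure consistency, the best order of error is exactly $n^{-1}(\log\log n)^{1/2}$. The lower bounds extend, at almost every parameter value, to all models with a Hellinger singularity of order $\delta<2$. They are attained for endpoints with a known power tail and a polynomial remainder.*

**1. Introduction.** The maximum $X_{(n)}$ of a sample from the uniform distribution on $(0,\theta)$ is the standard example of bootstrap failure (Bickel and Freedman, 1981). Loh (1984) studied it for distributions $F(x-\theta)$ whose tail at the endpoint $\theta$ varies regularly with index $\delta$. He found that Efron's (1979) bootstrap and Hartigan's (1969) random subsampling each give asymptotically valid intervals for one value of $\delta$, although neither reproduces the distribution of $X_{(n)}-\theta$. He also derived bias-corrected estimators with the same rate of convergence as $X_{(n)}$.

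One might hope to go from validity to consistency by resampling a better estimator, such as a bias-corrected, bagged or Bayes estimator. We show that for $\delta<2$ this is impossible without slowing the rate of convergence, and we determine how much must be lost.

Let $X_1,X_2,\ldots$ be independent with law $P_\theta$, where $\theta$ ranges over an open interval $\Theta$. Write $\rho(P,Q)=\int (dP\,dQ)^{1/2}$. The lower bounds require only that

$$1-\rho(P_\theta,P_{\theta'})\le K|\theta-\theta'|^\delta\quad\text{for all }\theta,\theta'\in\Theta,\qquad 0<\delta<2. \tag{1.1}$$

This holds with $\delta=1$ for the uniform family if $\theta$ is bounded away from zero. It also holds when $\theta-X_1$ has a gamma or Weibull distribution with shape $\delta$.

Let $T_n$ be an estimator, $T_n^*$ its resampled value, and $P_*$ the resampling probability. Put

$$\Delta_n=\sup_x|P_*(T_n^*-T_n\le x)-P_\theta(T_n-\theta\le x)|.$$

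Resampling is *weakly consistent* at $\theta$ if $\Delta_n\to0$ in probability, and *strongly consistent* if $\Delta_n\to0$ almost surely. Throughout,

$$\nu=1/\delta,\qquad b_n=n^{-\nu}(\log\log n)^{\nu-1/2}.$$

In Section 3 we prove the following under (1.1), for every estimator and for both resampling methods.

(i) If $T_n-\theta=O_P(n^{-\nu})$ at each $\theta$, then weak consistency fails at almost every $\theta$.

(ii) If $T_n-\theta=o_P(b_n)$ at each $\theta$, then strong consistency fails at almost every $\theta$.

The estimator need not be smooth or equivariant, or have a limiting distribution. The only properties of the resampling method that we use are that it selects observations independently of their values, and that it omits each one with probability bounded away from zero.

In Section 4 we show that neither rate can be improved. Suppose that $X_1$ has the continuous cdf $F(x-\theta)$, where $F(0)=1$ and

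$$G(y):=1-F(-y)=cy^\delta\{1+O(y^\beta)\}\quad\text{as }y\downarrow0, \tag{1.2}$$

with $c>0$ and $0<\delta<2$ known, and $\beta>0$. Then the following hold for both methods and every $\theta$.

(i)′ For any $a_n\to\infty$, there is an estimator with error $O_P(a_nn^{-\nu})$ for which resampling is weakly consistent.

(ii)′ There is an estimator with error $O_P(b_n)$ for which resampling is strongly consistent.

Loh's class of distributions contains the reflected gamma families, so (i) and (ii) apply to every estimator intended for that class. Thus, for $\delta<2$, the inconsistency that accompanies his intervals cannot be removed by any choice of estimator as accurate as the maximum.

**2. Survey of known results.** The usual remedy for the failure of the bootstrap at an endpoint is to change the resampling method. Swanepoel (1986), Deheuvels, Mason and Shorack (1993), and Athreya and Fukuchi (1997) draw $m=o(n)$ observations and renormalize the result. See also Bickel, Götze and van Zwet (1997) and Bickel and Sakov (2008). Iterated logarithm conditions separating weak from strong consistency appear, for particular statistics, in Deheuvels, Mason and Shorack.

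The other remedy is to change the estimator. Li and Peng (2012) showed that the full-sample bootstrap is consistent for Hall's (1982) estimator in the regular case. Our results concern the nonregular case. A similar situation occurs for the change point of a regression with random design. There Seijo and Sen (2011) and Yu (2014) studied the failure of the ordinary bootstrap for the least squares estimator.

Necessary conditions for consistency are known for linear statistics (Mammen, 1992), in locally asymptotically normal models (Beran, 1997), and for directionally differentiable functionals (Fang and Santos, 2019). We know of no earlier bound on the rate of convergence that applies to all estimators with a consistent bootstrap.

Condition (1.1) is the one associated with singularities of densities in Ibragimov and Has'minskii (1981), and it is easy to check. If $\theta-X_1$ has cdf $G$ and a density $g$ that is smooth and positive on $(0,\infty)$, then

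$$2\{1-\rho(P_\theta,P_{\theta+h})\}\le 2G(2h)+h^2\int_h^\infty\{(g^{1/2})'\}^2,\qquad h>0.$$

For gamma and Weibull densities with shape $\delta<2$, the right side is $O(h^\delta)$. In the change-point model with a bounded design density, the total variation distance is $O(h)$, so (1.1) holds with $\delta=1$.

Several of our tools are familiar. The covariance inequality in Lemma 3.1 is of the type used by Efron and Stein (1981) and Dembo, Kagan and Shepp (2001). The idea that omitting observations stabilizes an arbitrary statistic is central to Soloff, Barber and Willett (2024). Hellinger two-point arguments go back to Le Cam (1973), and Liu and Brown (1993) used them to rule out informative unbiased estimators in singular problems. Changes of measure at widely separated sample sizes produce an iterated logarithm in Farrell (1964).

**3. Lower bounds for resampling procedures.** A resampling scheme consists of a random element $\xi$, independent of the data, which determines a set $A\subset\{1,\ldots,n\}$ of retained indices. We assume that for some $q>0$ and all large $n$,

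$$P(i\notin A)\ge q,\qquad i=1,\ldots,n. \tag{3.1}$$

We allow $T_n^*$ to be any real measurable function of $\xi$ and $(X_i:i\in A)$. For the bootstrap, $\xi$ is the list of indices drawn, and any $q<e^{-1}$ will do. For random subsampling, $A$ is a uniformly chosen nonempty subset, and any $q<1/2$ will do.

Fix $0<\alpha<q/4$; the value $\alpha=.05$ is permitted for both methods. Set $\gamma=(q/4-\alpha)/4$, so that $\gamma\le1/16$, and define

$$w_n=\min\{\ell\ge0:P_*(|T_n^*-T_n|>\ell)\le\alpha\}.$$

This is the half-width of the symmetric resampling interval with nominal level $1-\alpha$. We first show that if $w_n$ is usually small under a law $R$, then the central quantiles of $T_n$ under $R$ are close together. The law $R$ need not belong to the model.

**LEMMA 3.1.** *Assume (3.1), and let $R$ be any law with $R^n(w_n>\ell)\le\gamma$. Then for every $x$,*

$$R^n(T_n\le x)\ge\tfrac12-\gamma\quad\text{implies}\quad R^n(T_n\le x+2\ell)\ge\tfrac12+\gamma.$$

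**PROOF.** Let $X=(X_1,\ldots,X_n)$ have law $R^n$. Form $X'$ by keeping the coordinates in $A$ and replacing the others by fresh observations from $R$. Put $T_n'=T_n(X')$. The pairs $(X,\xi)$ and $(X',\xi)$ have the same law and give the same value of $T_n^*$.

Let $f=1\{T_n\le x\}$ and $u=Ef(X)$, and let $f=\sum_B f_B$ be the Hoeffding decomposition, indexed by subsets $B$ of $\{1,\ldots,n\}$. By (3.1),

$$\operatorname{cov}\{f(X),f(X')\}=\sum_{B\ne\emptyset}P(B\subset A)\,Ef_B^2\le(1-q)u(1-u).$$

Hence $P(T_n\le x<T_n')\ge qu(1-u)$.

If $T_n\le x$ and $T_n'>x+2\ell$, then either $T_n^*-T_n>\ell$ or $T_n^*-T_n'<-\ell$. The probabilities of these last two events add to $P(|T_n^*-T_n|>\ell)$, which is at most $\alpha+\gamma$. Therefore

$$R^n(T_n\le x+2\ell)\ge u+qu(1-u)-\alpha-\gamma.$$

The right side is nondecreasing in $u$ on $[0,1]$. At $u=\frac12-\gamma$ it equals $\frac12+2\gamma-q\gamma^2\ge\frac12+\gamma$. □

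Write $\chi^2(R,P)=\int(dR/dP-1)^2\,dP$, taken to be infinite unless $R\ll P$. We use the standard facts

$$1+\chi^2(R^n,P^n)\le e^{n\chi^2(R,P)},\qquad \sup_B|R^n(B)-P^n(B)|\le\tfrac12\{e^{n\chi^2(R,P)}-1\}^{1/2}. \tag{3.2}$$

**THEOREM 3.1.** *Assume (3.1). Let $N\ge1$, and let $P,Q$ be laws with $\rho(P,Q)^{-2}-1\le N/n$. Suppose that for some $x$ and some $\ell>0$,*

$$P^n(T_n\le x)\ge\tfrac12,\qquad Q^n(T_n>x+5\ell N^{1/2}/\gamma)\ge\tfrac12. \tag{3.3}$$

*Then there is a law $R$ such that*

$$R^n(w_n>\ell)>\gamma\quad\text{and}\quad\min\{\chi^2(R,P),\chi^2(R,Q)\}\le N/n.$$

**PROOF.** Define $dR_0=(dP\,dQ)^{1/2}/\rho(P,Q)$. Both $\chi^2(R_0,P)$ and $\chi^2(R_0,Q)$ are at most $\rho(P,Q)^{-2}-1\le N/n$. Let $J=\lceil N^{1/2}/\gamma\rceil$, and for $1\le j\le J$ put

$$R_{-j}=(1-j^2/J^2)R_0+(j^2/J^2)P,\qquad R_j=(1-j^2/J^2)R_0+(j^2/J^2)Q. \tag{3.4}$$

Then $\chi^2(R_{-j},P)\le N/n$ and $\chi^2(R_j,Q)\le N/n$. Since $R_j\ge(j/J)^2Q$,

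$$\chi^2(R_{j-1},R_j)\le\frac{(2j-1)^2}{J^4}\,\frac{J^2}{j^2}\,\chi^2(R_0,Q)\le\frac{4\gamma^2}{n},$$

and the same bound holds for $\chi^2(R_{-j+1},R_{-j})$. By (3.2), consecutive members of the chain $P^n=R_{-J}^n,\ldots,R_J^n=Q^n$ differ by at most $2\gamma$ on every event.

Suppose that $R_j^n(w_n>\ell)\le\gamma$ for all $|j|\le J$. Start from the first inequality in (3.3). Lemma 3.1 raises the probability to at least $\frac12+\gamma$ at the cost of increasing $x$ by $2\ell$. Passing to the next member of the chain leaves it at least $\frac12-\gamma$, so the lemma applies again. After $2J+1$ applications,

$$Q^n\{T_n\le x+(4J+2)\ell\}\ge\tfrac12+\gamma.$$

Since $4J+2\le5N^{1/2}/\gamma$, this contradicts (3.3). □

We now specialize to the model. For $1\le N\le n$ put

$$h=\Big(\frac{N}{4Kn}\Big)^\nu,\qquad \ell=\frac{\gamma h}{15N^{1/2}}=c_0n^{-\nu}N^{\nu-1/2},\qquad c_0=\frac{\gamma}{15(4K)^\nu}. \tag{3.5}$$

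Because $\delta<2$, the quantity $n^\nu\ell$ tends to infinity with $N$. This is the source of both lower bounds.

**COROLLARY 3.1.** *Assume (1.1) and (3.1), and let $h,\ell$ be given by (3.5). There is an open set $D\subset\Theta$ with the following properties.*

(a) *For each $\theta\in D$ there is a law $R$ with $\chi^2(R,P_\theta)\le N/n$ and $R^n(w_n>\ell)>\gamma$. Consequently $P_\theta(w_n>\ell)\ge\gamma^2e^{-N}$.*

(b) *If two points of $\Theta$ at distance $h$ both satisfy*

$$P_\theta(|T_n-\theta|<h/3)\ge\tfrac12, \tag{3.6}$$

*then at least one of them lies in $D$.*

**PROOF.** By (1.1),

$$\rho(P_\theta,P_{\theta+h})^{-2}-1\le\{1-N/(4n)\}^{-2}-1\le N/n.$$

Associate with $\theta$ the laws $R_{-J},\ldots,R_0$ built from $(P_\theta,P_{\theta+h})$ and the laws $R_0,\ldots,R_J$ built from $(P_{\theta-h},P_\theta)$, whenever these pairs are defined. Put $\theta$ in $D$ if one of these laws has $R^n(w_n>\ell)>\gamma$. By (1.1) the laws depend continuously on $\theta$ in total variation, so $D$ is open.

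The first assertion of (a) holds by construction. The second follows from (3.2) and the Cauchy–Schwarz inequality. For (b), the pair $(P_\theta,P_{\theta+h})$ satisfies (3.3) with $x=\theta+h/3$, and the law found in Theorem 3.1 belongs to the chain $R_{-J},\ldots,R_J$. □

Below, $|E|$ denotes Lebesgue measure. Condition (1.1) makes probabilities of events in a finite sample continuous in $\theta$, and hence makes probabilities of events in the infinite sample measurable in $\theta$. We use the fact that for a bounded measurable set $E$,

$$|E\cap(E-h)|\to|E|\quad\text{as }h\to0. \tag{3.7}$$

**THEOREM 3.2.** *Assume (1.1) and (3.1). Let $1\le k_n=o(n)$ and $s_n=n^{-\nu}k_n^{\nu-1/2}$. Suppose that $T_n-\theta=O_P(s_n)$ at each $\theta$. Then for almost every $\theta$ there is a finite $C$ such that*

$$P_\theta(\Delta_n>\alpha/4)\ge e^{-Ck_n}\quad\text{for infinitely many }n.$$

*In particular, taking $k_n=1$, statement (i) holds.*

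**PROOF.** Suppose the conclusion fails on a set of positive measure. This set has a bounded subset $E$ of positive measure on which, for a single constant $M$,

$$P_\theta(|T_n-\theta|>Ms_n)\le\alpha/2\quad\text{for all }n. \tag{3.8}$$

In (3.5) take $N=Lk_n$, with $L\ge1$ so large that $h/3>Ms_n$ and $\ell\ge Ms_n$ for all $n$. This is possible because $\nu>1/2$ and $k_n\ge1$. Put $C=L+2\log(1/\gamma)$. After shrinking $E$, keeping its measure positive, we can find $n_0$ such that

$$P_\theta(\Delta_n>\alpha/4)<e^{-Ck_n}\le\gamma^2e^{-N},\qquad\theta\in E,\quad n\ge n_0.$$

For $\theta\in E$, the event $w_n>\ell$ implies $2\Delta_n>\alpha-\alpha/2$, by (3.8). Corollary 3.1(a) therefore shows that $E\cap D$ is empty for large $n$. But every point of $E$ satisfies (3.6), and by (3.7) the set $E$ contains two points at distance $h$ when $n$ is large. This contradicts Corollary 3.1(b). □

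The next result gives an almost sure lower bound on the width of the resampling interval. Its hypothesis is weaker than that of (ii) by a factor $(\log\log n)^{1/2}$.

**THEOREM 3.3.** *Assume (1.1) and (3.1). Suppose that $T_n-\theta=o_P\{(n^{-1}\log\log n)^\nu\}$ at each $\theta$. Then for almost every $\theta$ the event*

$$\limsup_{n\to\infty}\,w_n/b_n\ge2^{1/2-\nu}c_0 \tag{3.9}$$

*has probability at least $\gamma/2$. If each $w_n$ is a symmetric function of $X_1,\ldots,X_n$, this probability is one.*

**PROOF.** Take $n_j=j!$ and $N_j=\frac12\log j$. For large $j$, let $h_j,\ell_j,D_j$ be the corresponding quantities in Corollary 3.1, and let $B_j=\{w_{n_j}>\ell_j\}$. Since $\log\log n_j\sim\log j$, (3.9) holds whenever infinitely many $B_j$ occur.

Suppose that $P_\theta(B_j\text{ infinitely often})<\gamma/2$ on a set of positive measure. We can then choose a bounded set $E$ with $|E|>0$, and an integer $j_0$, such that for all $\theta\in E$:

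- the event $B=\bigcup_{j\ge j_0}B_j$ has $P_\theta(B)\le\gamma/2$;
- (3.6) holds with $n=n_j$ and $h=h_j$ for all $j\ge j_0$.

We also take $j_0$ so large that $\frac12(e^{N_j/j}-1)^{1/2}\le\gamma/4$ for $j\ge j_0$.

Fix $\theta\in E$ and $m\ge j_0$. Let $d$ be the number of $j\in(m,2m]$ with $\theta\in D_j$, and suppose $d>0$. For each such $j$, let $R^{(j)}$ be the law in Corollary 3.1(a), and put

$$L_j=\prod_{n_{j-1}<i\le n_j}\frac{dR^{(j)}}{dP_\theta}(X_i).$$

Under $P_\theta$ these variables are independent, with mean one and variance at most $e^{N_j}\le(2m)^{1/2}$.

The expectation $E_\theta(L_j1_{B_j})$ is the probability of $B_j$ when the first $n_{j-1}$ observations have law $P_\theta$ and the remaining ones have law $R^{(j)}$. Since $n_{j-1}/n_j=1/j$, (3.2) shows that giving the first $n_{j-1}$ observations the law $R^{(j)}$ changes this probability by at most $\gamma/4$. Thus $E_\theta(L_j1_B)\ge3\gamma/4$. If $\bar L$ is the average of the $d$ variables $L_j$, then

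$$\gamma/4\le E_\theta\{(\bar L-1)1_B\}\le\{(2m)^{1/2}/d\}^{1/2}.$$

Hence $d\le16\gamma^{-2}(2m)^{1/2}$ for every $\theta\in E$. Integrating over $E$ gives

$$\sum_{m<j\le2m}|E\cap D_j|\le16\gamma^{-2}(2m)^{1/2}|E|. \tag{3.10}$$

On the other hand, Corollary 3.1(b) gives $|E\cap(E-h_j)|\le2|E\cap D_j|$. By (3.7), the left side of (3.10) is therefore at least $m|E|/4$ for large $m$, a contradiction.

The last assertion follows from the Hewitt–Savage zero-one law. □

**COROLLARY 3.2.** *Assume (1.1) and (3.1), and let $T_n-\theta=o_P(b_n)$ at each $\theta$. For almost every $\theta$, the following hold with positive probability, and with probability one if the $w_n$ are symmetric:*

(a) $\limsup\Delta_n\ge\alpha/2$;

(b) *the conditional laws of $(T_n^*-T_n)/s_n$ are not tight for any positive sequence $s_n=o(b_n)$.*

**PROOF.** Let $0<c_1<2^{1/2-\nu}c_0$. On the event (3.9), we have $P_*(|T_n^*-T_n|>c_1b_n)>\alpha$ infinitely often. This gives (b). It also gives (a), because $P_\theta(|T_n-\theta|>c_1b_n)\to0$. □

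Part (a) proves statement (ii). Part (b), with $s_n=n^{-\nu}$, shows that the absence of a weak limit noted for $X_{(n)}$ by Bickel and Freedman and by Loh is shared, under (1.1), by every symmetric estimator with that rate.

**4. An estimator attaining the bounds.** We begin with the idea of the construction. A smooth statistic based on about $k$ of the largest observations should have error of order $n^{-\nu}k^{\nu-1/2}$, so (ii)′ calls for $k$ of order $\log\log n$. At this order, however, the empirical tail differs infinitely often from the true tail by a fixed proportion. We should expect the resampling variance of an ordinary statistic to do the same. We therefore construct a statistic whose resampling variance is the same, to first order, for all samples in a fixed neighborhood of the typical one.

Let $\psi(z)=(1+e^{-z})^{-1}$. We use

$$\psi^2=\psi-\psi',\qquad|\psi^{(r)}(z)|\le\psi(z)\le\min(1,e^z),\quad r=1,2,3. \tag{4.1}$$

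Define

$$S(u)=\int_0^\infty\psi(u-z)\,d(z^\delta).$$

This is a smooth function from the real line onto $(0,\infty)$, with $S'>0$ and $S(u)=O(u^\delta)$ as $u\to\infty$. Let $U$ be its inverse, and put

$$V(t)=tU'(t)^2-U'(t)=U'(t)^2\,(S-S')(U(t)).$$

By (4.1), $V>0$.

There is a point $t_0>0$ with $V'(t_0)>0$. Otherwise $V$ would be bounded on $[1,\infty)$, giving $U'(t)=O(t^{-1/2})$ and $U(t)=O(t^{1/2})$. Then $t=S(U(t))=O(t^{\delta/2})$, which is impossible for $\delta<2$.

Put $\tau^2=V(t_0)$, and define $\phi$ by

$$\phi(t_0)=U(t_0),\qquad\phi'(t)=\frac{1+(1+4\tau^2t)^{1/2}}{2t}.$$

Thus $\phi'(t)$ is the positive root of

$$t\phi'(t)^2-\phi'(t)=\tau^2, \tag{4.2}$$

and in particular $\phi'(t_0)=U'(t_0)$. Differentiating (4.2) and the definition of $V$ gives

$$V'(t_0)=(1+4\tau^2t_0)^{1/2}\{U''(t_0)-\phi''(t_0)\}.$$

We can therefore fix an interval $I=[t_1,t_2]$, with $0<t_1<t_0<t_2$, on which $(\phi-U)''<0$. The maximum of $\phi-U$ on $I$ is zero, and is attained at $t_0$. All these choices depend only on $\delta$. For $\delta=1$ we have $U(t)=\log(e^t-1)$, and any $t_0>0$ may be used.

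Given $k=k_n$, put $v=\{k/(cn)\}^\nu$. For $t\in I$ and $n>kt_2$, let $\hat x(t)$ be the solution $x$ of

$$\sum_{i=1}^n\psi\{(X_i-x)/v\}=kt. \tag{4.3}$$

This is a smoothed version of the $kt$-th largest observation. Our estimator is

$$T_n=\max_{t\in I}\{\hat x(t)+v\phi(t)\}. \tag{4.4}$$

To obtain $T_n^*$, replace the empirical distribution by that of the resample, keeping $k$ and $v$ fixed. That is, multiply the $i$th term in (4.3) by $W_i$. For the bootstrap, $W_i$ is the number of times $X_i$ is drawn. For random subsampling, $W_i=n1\{i\in A\}/\#A$.

Let $\|f\|$ be the largest of the suprema of $|f|$, $|f'|$ and $|f''|$ on $\mathcal U=[U(t_1)-1,U(t_2)+1]$. For an increasing function $f$ whose range contains $I$, write $\Phi(f)=\max_I(\phi-f^{-1})$.

**LEMMA 4.1.** *There are positive constants $\eta$ and $C$, depending only on $\delta$, with the following property. To each twice continuously differentiable $f$ with $\|f-S\|\le2\eta$ there correspond $u_f\in\mathcal U$ and $a_f\in(0,C]$ such that*

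$$a_f^2\{f(u_f)-f'(u_f)\}=\tau^2, \tag{4.5}$$

*and such that, for every $g$ in the same ball,*

$$|\Phi(g)-\Phi(f)-a_f\{g(u_f)-f(u_f)\}|\le C\|g-f\|^2. \tag{4.6}$$

**PROOF.** For small $\eta$, every $f$ in the ball has derivative bounded away from zero and range containing $I$. Moreover $f^{-1}$ and its first two derivatives are uniformly close on $I$ to those of $U$. We may thus assume that $(\phi-f^{-1})''\le-\kappa$ on $I$ for a fixed $\kappa>0$, and that $(\phi-f^{-1})'$ is positive at $t_1$ and negative at $t_2$.

Let $t_f$ be the unique maximizer, and set $u_f=f^{-1}(t_f)$ and $a_f=\phi'(t_f)$. Since $t_f$ is an interior point, $a_ff'(u_f)=1$. The left side of (4.5) is therefore $t_fa_f^2-a_f$, which equals $\tau^2$ by (4.2).

Put $e=\|g-f\|$. By Taylor's theorem, uniformly on $I$ and over the ball,

$$g^{-1}-f^{-1}=-\{(g-f)/f'\}\circ f^{-1}+O(e^2),\qquad(g^{-1})'-(f^{-1})'=O(e).$$

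So at $t_f$ the function $\phi-g^{-1}$ has value $\Phi(f)+a_f\{g(u_f)-f(u_f)\}+O(e^2)$ and derivative $O(e)$. Its second derivative is at most $-\kappa$, so its maximum exceeds this value by $O(e^2)$. □

**THEOREM 4.1.** *Let $F$ be continuous and satisfy (1.2), with $0<\delta<2$. Suppose that $k_n\to\infty$ and $k_n^{1/2}(k_n/n)^{\beta\nu}\to0$, and put $s_n=n^{-\nu}k_n^{\nu-1/2}$. For the estimator (4.4), with either resampling method, the following hold at every $\theta$.*

(a) *$(T_n-\theta)/s_n$ converges in distribution to $N(0,c^{-2\nu}\tau^2)$.*

(b) *There are constants $a>0$ and $\varepsilon_n\to0$ such that $P_\theta(\Delta_n>\varepsilon_n)\le e^{-ak_n}$ for all large $n$.*

(c) *If $k_n=M\log\log n$, where $M$ exceeds a constant depending only on $\delta$, then $\Delta_n\to0$ almost surely.*

**PROOF.** Put $Z_i=(\theta-X_i)/v$ and

$$S_n(u)=k^{-1}\sum_i\psi(u-Z_i),\qquad S_n^*(u)=k^{-1}\sum_iW_i\psi(u-Z_i).$$

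Then $T_n=\theta+v\Phi(S_n)$ and $T_n^*=\theta+v\Phi(S_n^*)$.

Let $H_n(y)=\#\{i\le n:\theta-X_i\le y\}$. For $r\le2$,

$$S_n^{(r)}(u)=\int_0^\infty\psi^{(r+1)}(u-z)\,k^{-1}H_n(vz)\,dz,$$

and the same formula holds for $S^{(r)}$ with $z^\delta$ in place of $k^{-1}H_n(vz)$. By (4.1), for a constant $C_1$ depending only on $\delta$,

$$\|S_n-S\|\le C_1\int_0^\infty e^{-z}|k^{-1}H_n(vz)-z^\delta|\,dz. \tag{4.7}$$

Since $G$ is bounded, (1.2) implies that $|G(y)-cy^\delta|$ is bounded by a multiple of $y^{\delta+\beta}$ for all $y>0$. Hence, uniformly in $z>0$,

$$k^{-1}nG(vz)=z^\delta+O(v^\beta z^{\delta+\beta}). \tag{4.8}$$

The same integral formula now gives $\|ES_n-S\|=O(v^\beta)=o(k^{-1/2})$.

*The sampling distribution.* By (4.1), $\operatorname{var}S_n^{(r)}(u)\le ES_n(u)/k$ for $r\le3$. For a smooth function $f$, the quantity $\|f\|^2$ is at most a constant times $\sum_{r\le3}\int_{\mathcal U}(f^{(r)})^2$. It follows that $\|S_n-S\|=O_P(k^{-1/2})$. Since $\Phi(S)=0$, Lemma 4.1 gives

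$$k^{1/2}(T_n-\theta)/v=a_Sk^{1/2}(S_n-ES_n)(u_S)+o_P(1).$$

The leading term is a sum of independent centered variables bounded by $O(k^{-1/2})$. By (4.1) and (4.5), its variance tends to $a_S^2(S-S')(u_S)=\tau^2$. Lindeberg's theorem proves (a), because $vk^{-1/2}=c^{-\nu}s_n$.

*The resampling distribution.* Let $\Omega_n=\{\|S_n-S\|\le\eta\}$. Fix any sequence of samples whose $n$th member lies in $\Omega_n$, and write $f=S_n$. For the bootstrap, $E_*S_n^*=f$ and $\operatorname{var}_*S_n^{*(r)}(u)\le f(u)/k$ for $r\le3$. As above, $\|S_n^*-f\|=O_{P_*}(k^{-1/2})$, so that

$$k^{1/2}(T_n^*-T_n)/v=a_fk^{1/2}(S_n^*-f)(u_f)+o_{P_*}(1).$$

The leading term is a sum, over the $n$ draws, of independent centered variables bounded by $O(k^{-1/2})$. By (4.1) and (4.5), its variance is

$$a_f^2\{f(u_f)-f'(u_f)-(k/n)f(u_f)^2\}=\tau^2+O(k/n).$$

The conditional law therefore tends to $N(0,\tau^2)$, whether or not $f$ tends to $S$.

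For random subsampling, first take the $W_i$ to be independent and equal to $0$ or $2$ with equal probabilities. The same argument applies, and the variance is exactly $\tau^2$. Excluding the empty subsample changes probabilities by at most $2^{-n}$. Multiplying the weights by $n/(2\#A)$ changes $S_n^*$ in norm by $O_{P_*}(n^{-1/2})=o_{P_*}(k^{-1/2})$, which is negligible by (4.6).

The sequence of samples was arbitrary and the limiting cdf is continuous. Hence there are constants $\varepsilon_n\to0$ such that

$$\Delta_n\le\varepsilon_n\quad\text{on }\Omega_n. \tag{4.9}$$

*The probability of $\Omega_n$.* For $\epsilon>0$, let $\Lambda_n(\epsilon)$ be the event that

$$|H_n(y)-nG(y)|\le\epsilon\{k_n+nG(y)\}\quad\text{for all }y>0.$$

By (4.7) and (4.8), we can fix $\epsilon\in(0,1)$, depending only on $\delta$, so that $\Lambda_n(3\epsilon)\subset\Omega_n$ for large $n$.

We bound the probability of $\Lambda_n(\epsilon)^c$ by the usual argument for ratios of distribution functions (cf. Wellner, 1978). Let $\Gamma(p)$ count the uniform variables $G(\theta-X_i)$, $i\le n$, that lie in $[0,p]$. Bernstein's inequality gives

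$$P\{|\Gamma(p)-np|>\epsilon(k+np)/4\}\le2\exp\{-\epsilon^2(k+np)/64\}.$$

Sum this over the multiples $p$ of $\epsilon k/(4n)$ in $[0,1]$, note that $\Gamma(1)=n$, and use monotonicity between these points. With $a=\epsilon^2/128$, we obtain

$$P\{\Lambda_n(\epsilon)^c\}\le e^{-ak_n}\quad\text{for large }n. \tag{4.10}$$

Together with (4.9), this proves (b).

For (c), let $M>1/a$ and $m_j=\lfloor(1+\epsilon/2)^j\rfloor$. The bounds (4.10) along $m_j$ are $O(j^{-aM})$. So, almost surely, $\Lambda_{m_j}(\epsilon)$ holds for all large $j$. For large $j$ we also have $m_{j+1}\le(1+\epsilon)m_j$ and $k_{m_{j+1}}\le2k_{m_j}$. If $m_j\le n\le m_{j+1}$, the inequalities $H_{m_j}\le H_n\le H_{m_{j+1}}$ then give

$$(1-\epsilon)^2nG-2\epsilon k_n\le H_n\le(1+\epsilon)^2nG+2\epsilon k_n.$$

Thus $\Lambda_n(3\epsilon)$, and hence $\Omega_n$, holds for all large $n$. Now (c) follows from (4.9). □

Statement (ii)′ follows from (a) and (c). Statement (i)′ follows from (a) and (b) with $k_n=\min\{a_n^{1/(\nu-1/2)},\log n\}$. When both (1.1) and (1.2) hold, part (b) also shows that the exponent in Theorem 3.2 has the correct order for the sequences $k_n$ allowed in Theorem 4.1.

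**COROLLARY 4.1.** *Let $P_\theta$ be uniform on $(0,\theta)$, $\theta>0$, and consider either resampling method. Among estimators for which resampling is weakly consistent at every $\theta$, an error of $O_P(a_n/n)$ at every $\theta$ is attainable for each $a_n\to\infty$, but $O_P(1/n)$ is not. Among those for which it is strongly consistent at every $\theta$, an error of $O_P\{(\log\log n)^{1/2}/n\}$ is attainable, but $o_P\{(\log\log n)^{1/2}/n\}$ is not.*

**PROOF.** For $\theta<\theta'$ we have $\rho(P_\theta,P_{\theta'})=(\theta/\theta')^{1/2}$. So (1.1) holds with $\delta=1$ on $(1,\infty)$, and Theorem 3.2 and Corollary 3.2 give the negative assertions.

The variables $\log X_i$ have endpoint $\log\theta$ and $G(y)=1-e^{-y}$. Apply (4.4) to them and exponentiate. On $\Omega_n$ the resulting estimator is $\theta\{1+O(v)\}$, so the delta method preserves both asymptotic normality and (4.9). □

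**5. Remarks.** Loh's generalized bootstrap selects observations according to their ranks, so Section 3 does not apply to it directly. Nevertheless, statements (i) and (ii) hold for it whenever $T_n$ is a function of the $l_n=o(n^{1/2})$ largest observations.

To see this, put $\lambda=-\log(1-2^{-\delta})$. Each of the $n$ draws selects the $j$th largest observation, for $j<n$, with probability

$$e^{-\lambda(j-1)/n}-e^{-\lambda j/n}=\lambda/n+O(j/n^2).$$

Compare this with $\lfloor\lambda n\rfloor$ equally weighted draws, a scheme satisfying (3.1). Choose $J=o(n^{1/2})$ with $l_n=o(J)$. Under both schemes, the counts of the $J$ largest observations are within $O(J^2/n)$, in total variation, of independent Poisson variables with mean $\lambda$. With probability tending to one, these counts determine the $l_n$ largest resampled values. The two conditional laws of $T_n^*$, and hence the two values of $\Delta_n$, therefore differ by $o(1)$ uniformly in the data.

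The exceptional null set in Section 3 is needed. In the uniform model, replace $X_{(n)}$ by a fixed $\theta_0$ whenever $|X_{(n)}-\theta_0|\le n^{-1/2}$. This estimator has error $O_P(1/n)$ everywhere, and its bootstrap is consistent at $\theta_0$. The restriction $\delta<2$ is also needed. If $F$ is known and has finite variance, the suitably shifted sample mean has a strongly consistent bootstrap, and its error is $O_P(n^{-1/\delta})$ for every $\delta\ge2$.

Finally, the lower bounds concern the approximation of $T_n-\theta$ by $T_n^*-T_n$. They do not apply to parametric or smoothed resampling, or to an $m$ out of $n$ bootstrap rescaled by a factor tending to zero. Nor can they be extended to all functions of the data and the parameter. In the uniform model, the number of observations exceeding $(1-k/n)\theta$ is binomial with parameters $n$ and $k/n$. So is its bootstrap version, if $\theta$ is estimated by $X_{(n-k)}/(1-k/n)$, and for fixed $k$ this estimator has error $O_P(1/n)$. We have not determined whether a lower bound holds for studentized errors.
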